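# Estimating the ground-state energy of an unknown $k$-body Hamiltonian takes as much evolution time as learning it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an unknown Hamiltonian must evolve before its equilibrium properties can be found. Fix $k\ge2$, and consider $k$-body Hamiltonians on $n$ qubits with Pauli coefficients at most $1$, norm at most $n$, and no geometric locality. A protocol may use controlled forward and backward evolution, and all other operations are free. For $\epsilon$ up to a small constant times $n$, estimating the ground-state energy to error $\epsilon$ takes worst-case total evolution time $\Theta(n^k/\epsilon)$. Cooling to within $\epsilon$ of that energy has the same cost, and so does learning the whole Hamiltonian to error $\epsilon$ in operator norm. At inverse temperature $\beta\ge C\log n$, with $1\le\beta\epsilon\le n$, estimating the free energy takes time $\widetilde\Theta(n^{k-1/2}\sqrt{\beta/\epsilon})$. Preparing the Gibbs state to constant error at these temperatures takes time $\widetilde\Theta(\beta n^{k-1/2})$. The lower bounds hold for noiseless adaptive protocols with arbitrary quantum memory, already for diagonal Hamiltonians. Their proof applies a compressed sensing estimator coherently to a purification of the unknown couplings.

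## 1 Introduction

A Hamiltonian is usually learned in order to compute something from it. Ma, Flammia, Preskill and Tong [MFPT24] showed that an unknown $k$-body Hamiltonian with $M$ terms can be learned to $\ell^1$ error $\epsilon$ in total evolution time $\widetilde{\mathcal O}(M^{3/2}/\epsilon)$, without geometric locality. Their estimate fixes the ground-state energy and every free energy to within $\epsilon$.

Someone who wants only one of these numbers may hope to pay much less. The answer has few bits, so information-counting arguments give no obstruction. The energy of a candidate state can be checked in time $\mathcal O(1/\epsilon)$, and candidates can be tried in superposition. The standard hybrid argument gives a lower bound of only $\Omega(n^{k/2}/\epsilon)$, which leaves room for a Grover-type saving in the number of couplings.

We prove that at low temperature there is no saving over learning. We also find how the cost falls as the temperature rises.

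**Main results.** Throughout, $k\ge2$ is fixed and constants may depend on it. The Hamiltonian $H$ is traceless and $k$-body, has coefficients in $[-1,1]$, and satisfies $\|H\|\le n$. We count only the total time $T$ spent evolving under $\pm H$, possibly under the control of an ancilla. The symbol $\widetilde\Theta$ hides powers of $\log n$.

> **Theorem** (informal version of Theorems 1 and 2). The optimal worst-case total evolution times are as follows.

| Task | Range | Optimal $T$ |
|---|---|---|
| Ground-state energy to error $\epsilon$ | $\epsilon\le cn$ | $\Theta(n^k/\epsilon)$ |
| Cooling to within $\epsilon$ of that energy | $\epsilon\le cn$ | $\Theta(n^k/\epsilon)$ |
| Learning $H$ to operator-norm error $\epsilon$ | $\epsilon\le cn$ | $\Theta(n^k/\epsilon)$ |
| Free energy to error $\epsilon$ | $\epsilon\le cn$, $\beta\epsilon\ge n$ | $\Theta(n^k/\epsilon)$ |
| Free energy to error $\epsilon$ | $\beta\ge C\log n$, $1\le\beta\epsilon\le n$ | $\widetilde\Theta(n^{k-1/2}\sqrt{\beta/\epsilon})$ |
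| Gibbs state to trace distance $1/3$ | $\beta\ge C\log n$ | $\widetilde\Theta(\beta n^{k-1/2})$ |

The lower bounds are the main contribution. They put no limit on pulse rate, entanglement, adaptivity or computation. All the upper bounds come from learning $H$ to a suitable accuracy and then computing the answer. They use time reversal and are not computationally efficient.

**Techniques.** We hide a low-energy configuration $z$ under Gaussian random couplings. Our main technical result, Theorem 3, says that a protocol which is too short to learn the couplings behaves like a low-degree polynomial in $z$. The degree is a small fraction of $n$, even when the protocol makes of order $n^k$ calls to $e^{\pm iH/n}$. The ordinary polynomial method [BBCMW01] gives a degree proportional to the number of calls, which is vacuous here.

The proof purifies the random couplings, as in Zhandry's compressed oracle method [Zha19]. The new step is a change of gauge on the purifying register. We compute the atomic-norm soft-thresholding estimate [BTR13] of the momentum that the protocol has deposited there, and subtract it coherently. What remains has few quanta in a typical mode.

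**Prior work.** Heisenberg-limited learning of many-body Hamiltonians was achieved in [HTFS23] and extended to unknown interaction structure in [BLMT24, MFPT24]. For $\ell^1$ learning under constant measurement noise, [MFPT24] proves $T=\Omega(M/\epsilon)$. Shin and Tong [ST26] prove $T=\Omega(M^{1-1/(2k)}/\epsilon)$ for $\ell^2$ learning. Both arguments rely on the output determining many parameters. Chen, Li and Slote [CLS25] show that even one coefficient can be hard to learn. Their bound also involves the number of rounds of interaction, and it bounds $T$ alone only when the time resolution is limited.

Ground-state problems have tight or nearly tight query bounds in terms of precision, gap and the overlap of a guiding state [LT20, MdW23, CGWZ26]. Those results concern general black-box operators and do not determine the cost for $k$-body Hamiltonians. Lower bounds for low-energy states of quantum spin glasses [Ans25, AG26] concern stable algorithms or shallow circuits. To our knowledge, the best previously available bound for our energy estimation problem is the $\Omega(n^{k/2}/\epsilon)$ given by the hybrid argument [BBBV97, FG98].

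Several ingredients have precedents. Bounded independence combined with noise is a known tool in pseudorandomness [HLV18]. The Fourier support created by phase queries is used for lower bounds in [ACF+26]. Coupling the measurement distributions before and after a unitary appears in [Aar05]. Our upper bounds apply Jordan's gradient algorithm [Jor05], in the manner of [HWM+22], together with a known Bohnenblust–Hille inequality.

**Applications.** *Sparse Hamiltonians.* Apply Theorem 2(a) on $\lfloor M^{1/k}\rfloor$ qubits, with $M$ large. This gives a known set of at most $M$ commuting $k$-body terms for which the ground-state energy needs time $\Omega(M/\epsilon)$, whenever $\epsilon\le cM^{1/k}$. For this set, the bound that [MFPT24] proves for all coefficients with noisy measurements holds for one number with perfect measurements.

*The cost of losing locality.* On a known lattice with finite-range interactions, [HTFS23] gives the ground-state energy per site to constant accuracy in time $\mathcal O(\log n)$. Without geometric locality, a small constant accuracy costs $\Theta(n^{k-1})$. This is linear in $n$ already for two-body interactions.

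*Black-box algorithms.* An algorithm that accesses $H$ only through controlled $e^{\pm iH/n}$ needs $\Omega(n^k)$ calls to find the energy per site to a small constant accuracy. That is the order of the number of couplings, although a proposed configuration can be checked with $\mathcal O(1)$ calls.

## 2 Overview

**The estimation protocol.** Hamiltonian reshaping turns the evolution into a phase $e^{-i\langle\boldsymbol\mu,v\rangle}$, where $\boldsymbol\mu$ is the coefficient vector and we choose $v$. A Gaussian superposition over $v$ gives an estimate of $\boldsymbol\mu$ with independent Gaussian errors. In time $\mathcal O(n^{k-1/2}/\sigma)$, the error in the energy of any fixed state has standard deviation at most $\sigma$. Such an error moves the ground-state energy by $\mathcal O(\sigma\sqrt n)$ and the free energy by $\mathcal O(\sigma+\beta\sigma^2)$.

**Lower bounds.** The hard Hamiltonians are diagonal:
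$$H(x)=H_0(x)-\sigma\langle J,\phi_x\rangle .$$
Here $\phi_x$ is a unit vector of degree-$k$ monomials and $J$ is unknown. The term $H_0$ is a known two-body penalty whose ground states form a small linear code. With $G$ a Gaussian tensor, we compare three distributions of $J$:

1. $J=G$.
2. $J=G+\lambda\phi_z$, with $z$ uniform.
3. $J=G+\lambda\phi_z$, with $z$ a random codeword.

When $\lambda^2$ is a small fraction of $n$, the first two are close in total variation. The code has entropy well below $\lambda^2$, so the third has a much lower ground-state energy than the first. Codewords have bounded independence, so Theorem 3 shows that a short protocol cannot tell the last two apart.

## 3 Notations

Constants $c,C>0$ depend only on $k$ and may change between occurrences. We assume that $n$ is large in terms of $k$. We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$.

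Let $M_*=\Theta(n^k)$ be the number of non-identity Pauli operators of weight at most $k$. The class $\mathcal H_{n,k}$ consists of their combinations $H=\sum_P\mu_PP$ with $|\mu_P|\le1$ and $\|H\|\le n$. Put
$$Z_\beta=\operatorname{tr}e^{-\beta H},\qquad F_\beta=-\beta^{-1}\ln Z_\beta,\qquad \rho_\beta=e^{-\beta H}/Z_\beta .$$
The free energy $F_\beta$ increases with $\beta$ to the ground-state energy $E_0=F_\infty$.

A random string is *$d$-wise uniform* if any $d$ of its coordinates are jointly uniform. We identify bits with signs $\pm1$ when convenient.

## 4 Background

### 4.1 Model of quantum experiments

**Definition 1.** A *protocol* acts on the system and any finite number of ancillas. It alternates $H$-independent unitaries with evolutions $e^{-i\tau_jH\otimes Q_j}$. Here $\tau_j\ge0$, and $Q_j$ is a Hermitian operator on the ancillas with $\|Q_j\|\le1$. The *total evolution time* is $T=\sum_j\tau_j$.

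This includes controlled and backward evolution. It also covers adaptive protocols that use time at most $T$ on every branch. To see this, defer the measurements, cut time into short slices, and let $Q_j$ select the duration within each slice. The overhead in time is arbitrarily small.

**Definition 2.** A protocol solves one of the following tasks if it succeeds for every $H\in\mathcal H_{n,k}$.

- *Estimating $F_\beta$*, for $0<\beta\le\infty$: output a number within $\epsilon$ of $F_\beta$, with probability at least $2/3$.
- *Learning:* output $\widehat H$ with $\|\widehat H-H\|\le\epsilon$, with probability at least $2/3$.
- *Cooling:* output a state whose measured energy is at most $E_0+\epsilon$ with probability at least $2/3$.
- *Gibbs state preparation:* output a state within trace distance $1/3$ of $\rho_\beta$.

### 4.2 Inequalities and couplings

**Fact 1** (noncommutative Bohnenblust–Hille inequality [HCP23, VZ24]). Every $k$-body operator $H=\sum_P\mu_PP$ satisfies $\|\boldsymbol\mu\|_{2k/(k+1)}\le C\|H\|$.

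**Fact 2** ([RV13, Theorem 2.1]). Let $A$ be a real matrix, and let $z$ have independent uniform sign entries or independent standard Gaussian entries. For $j\ge1$,
$$\big\|\,|Az|-\|A\|_F\big\|_{L^j}\le C\sqrt j\,\|A\| .$$
In particular, for $Y\sim\mathcal N(0,I_m/2)$ and $j\le2m$, we have $\|Y\|_{L^j}\le C\sqrt m$ and $\big\||Y|^2-m/2\big\|_{L^j}\le C\sqrt{mj}$.

**Fact 3** (Strassen's theorem [Str65]). Let $\nu_0,\nu_1$ be probability measures on $\mathbb R^d$, and let $\Omega\subset\mathbb R^d$ be compact. Suppose that $\nu_1(A)\le\nu_0(A-\Omega)$ for every closed $A$. Then there is a coupling of $X_0\sim\nu_0$ and $X_1\sim\nu_1$ with $X_1-X_0\in\Omega$ almost surely.

### 4.3 Bosonic modes

The square-integrable functions of a standard Gaussian vector $g$ form a bosonic Fock space. The vacuum is the constant function, and the annihilation operator of a unit vector $f$ is the directional derivative $a(f)=\partial_f$. Coordinatewise, $a=g/2+iq$, where $q=-i(\partial_g-g/2)$ is the momentum. Multiplication by $e^{i\langle g,v\rangle}$ translates $q$ by $v$. In the vacuum, $q\sim\mathcal N(0,I/4)$.

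**Fact 4** (heterodyne measurement). Let $f_1,\dots,f_m$ be orthonormal, and let $N=\sum_i a(f_i)^\dagger a(f_i)$. In any state, the outcome $\alpha\in\mathbb C^m$ of the coherent-state POVM on these modes has the following properties.

(a) $\operatorname{Re}\alpha$ has the law of $(\langle g,f_i\rangle/2)_i$ plus independent $\mathcal N(0,I_m/4)$ noise. Likewise, $\operatorname{Im}\alpha$ has the law of $(\langle q,f_i\rangle)_i$ plus such noise.

(b) $|\alpha|^2$ has the law obtained by measuring $N$ and then drawing a $\mathrm{Gamma}(N+m,1)$ variable.

Part (a) is standard; see [WPG+12]. For (b), the POVM elements of $|\alpha|^2$ are $U(m)$-invariant, so they are scalar on each eigenspace of $N$. Evaluating them on $|N,0,\dots,0\rangle$ gives the Gamma law. Its mean is $N+m$, so Jensen's inequality gives
$$\langle N^j\rangle\le\mathbb E\,\big||\alpha|^2-m\big|^j\qquad(j\ge1).\tag{1}$$

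## 5 The estimation protocol

**Lemma 1** (learning with Gaussian errors). For each $\sigma>0$, there is a protocol with $T\le Cn^{k-1/2}/\sigma$ whose output is within total variation distance $1/100$ of
$$\widehat H=H+W,\qquad W=\frac{\sigma}{\sqrt{M_*}}\sum_P\xi_PP,$$
where the $\xi_P$ are independent standard Gaussians.

*Proof.* Put $r=2k/(k-1)$ and let $v\in\mathbb R^{M_*}$. Fact 1 and Hölder's inequality give $|\langle\boldsymbol\mu,v\rangle|\le C\|v\|_r\|H\|$. By the Hahn–Banach theorem, there is a Hermitian operator $A_v=\sum_jc_j|\psi_j\rangle\langle\psi_j|$, independent of $H$, with
$$\operatorname{tr}(A_vH)=\langle\boldsymbol\mu,v\rangle,\qquad\sum_j|c_j|\le C\|v\|_r .$$

Suppose that $T\ge\sum_j|c_j|$. Let $Q$ act on an ancilla qutrit by $Q|b\rangle=b|b\rangle$ for $b\in\{-1,0,1\}$. Take $\sum_j\sqrt{|c_j|/T}\,|\psi_j\rangle|j\rangle|\operatorname{sgn}c_j\rangle$ and complete it to a unit vector $|\zeta_v\rangle$ by adding a component with $Q=0$. Then $\langle\zeta_v|H\otimes Q|\zeta_v\rangle=\langle\boldsymbol\mu,v\rangle/T$.

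Alternate short evolutions under $H\otimes Q$ with the reflection about $|\zeta_v\rangle$. In the Trotter limit, $|\zeta_v\rangle$ is an eigenvector of the reshaped Hamiltonian, with this expectation as its eigenvalue. We prepare it, evolve for time $T$, and undo the preparation. With the known operations controlled on $v$, this implements $|v\rangle\mapsto e^{-i\langle\boldsymbol\mu,v\rangle}|v\rangle$.

Let $\eta=\sigma/\sqrt{M_*}$. Apply this map to the positive wavefunction with $v\sim\mathcal N(0,I/(4\eta^2))$, and measure the conjugate variable. The ideal outcome has law $\mathcal N(-\boldsymbol\mu,\eta^2I)$.

We have $\mathbb E\|v\|_r\le CM_*^{1/r}/\eta\le Cn^{k-1/2}/\sigma$. Choose $T$ to be a large constant times this bound. By Markov's inequality, the vectors $v$ for which $T$ is too small have probability at most $10^{-6}$, so they change the state by at most $2\cdot10^{-3}$ in norm. Finite grids and finite Trotter steps add an arbitrarily small error at no cost in $T$. $\square$

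**Theorem 1** (upper bounds). Let $\epsilon>0$.

(a) Learning, cooling, and estimating $F_\beta$ for any $0<\beta\le\infty$ can be done with $T\le Cn^k/\epsilon$.

(b) If $1/\epsilon\le\beta<\infty$, then $F_\beta$ can be estimated with $T\le Cn^{k-1/2}\sqrt{\beta/\epsilon}$.

(c) If $0<\beta<\infty$, then the Gibbs state can be prepared with $T\le C\beta n^{k-1/2}$.

*Proof.* We use Lemma 1 and solve the task for $\widehat H$. Apply the Golden–Thompson inequality to one Pauli term at a time, using $\mathbb Ee^{t\xi P}=e^{t^2/2}I$. For Hermitian $A$ and real $t$, this gives
$$\mathbb E\operatorname{tr}e^{A+tW}\le e^{t^2\sigma^2/2}\operatorname{tr}e^A .\tag{2}$$

Taking $A=0$ and optimizing over $t$ of both signs gives $\mathbb E\|W\|\le2\sigma\sqrt n$. Every $F_\beta$ changes by at most $\|W\|$. A ground state of $\widehat H$ has mean $H$-energy at most $E_0+2\|W\|$. Taking $\sigma=c\epsilon/\sqrt n$ and using Markov's inequality proves (a).

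The relative entropy between the Gibbs states of $H$ and $\widehat H$ is
$$D(\rho_\beta\|\widehat\rho_\beta)=\beta\big[\operatorname{tr}(\rho_\beta W)+F_\beta(H)-F_\beta(\widehat H)\big].$$
The variable $\operatorname{tr}(\rho_\beta W)$ is centered and has variance at most $\sigma^2$. By (2) and Jensen's inequality, $\mathbb ED\le\beta^2\sigma^2/2$. Since $D\ge0$,
$$\mathbb E|F_\beta(\widehat H)-F_\beta(H)|\le\sigma+\beta\sigma^2/2 .$$
Taking $\sigma=c\sqrt{\epsilon/\beta}\le c\epsilon$ proves (b). Taking $\sigma=c/\beta$ and using Pinsker's inequality proves (c). $\square$

## 6 Lower bounds

**Theorem 2** (lower bounds). The following hold even if $H\in\mathcal H_{n,k}$ is promised to be diagonal in the computational basis.

(a) Let $0<\epsilon\le cn$. Learning, cooling, and estimating $F_\beta$ for any $\beta\in[n/\epsilon,\infty]$ each require $T\ge cn^k/\epsilon$.

(b) Let $C\log n\le\beta<\infty$ and $1\le\beta\epsilon\le n$. Estimating $F_\beta$ requires $T\ge cn^{k-1/2}\sqrt{\beta/\epsilon}\,/\log^{k+5}n$.

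(c) Let $C\log n\le\beta<\infty$. Gibbs state preparation requires $T\ge c\beta n^{k-1/2}/\log^{k+5}n$.

Sections 6.1–6.3 treat algorithms that query a tensor. Sections 6.4 and 6.5 apply the result to Hamiltonians.

### 6.1 Purifying the couplings

Let $\mathcal V=(\mathbb R^m)^{\otimes k}$. For $z=(z^1,\dots,z^k)\in\{\pm1\}^{km}$, put
$$\hat z^r=z^r/\sqrt m,\qquad\phi_z=\hat z^1\otimes\cdots\otimes\hat z^k .$$
Let $K$ be the convex hull of these unit vectors. It is symmetric about the origin. The injective norm on $\mathcal V$ is
$$\|p\|_\vee=\max_{|u_1|=\dots=|u_k|=1}\langle p,u_1\otimes\cdots\otimes u_k\rangle .$$
Thus $\langle p,v\rangle\le\|p\|_\vee$ for $v\in K$.

**Definition 3.** A *phase algorithm* with input $J\in\mathcal V$ acts on a finite-dimensional space with basis $\{|e\rangle\}$. It applies finitely many $J$-independent unitaries and *queries* to a fixed state. A query of length $l$ maps $|e\rangle$ to $e^{i\langle J,v_e\rangle}|e\rangle$, where each $v_e\in lK$. The *length* of the algorithm is the sum of its query lengths. We write $\psi_t(J)$ for its state after $t$ operations, and $\operatorname{acc}(J)$ for the probability that a final projector $\Pi$ accepts.

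Fix a phase algorithm of length at most $L$. We write its noise input as $g+h$ and purify the two summands separately.

Choose $R=C\sqrt m$ so that a $\mathcal N(0,I/4)$ tensor lies in
$$B=\{p:\|p\|_\vee\le R\}$$
with probability at least $1-e^{-2m}$. This is possible by a union bound over a $1/(2k)$-net of each of the $k$ spheres. Let $\pi$ be the Euclidean projection onto the convex set $B$. It is $1$-Lipschitz.

The summand $g$ is standard Gaussian, and its register is the Fock space of Section 4.3. For $h$, start with the square root of the standard Gaussian density, whose momentum $p$ has law $\mathcal N(0,I/4)$. Restrict its Fourier transform to $B$, normalize, and call the resulting wavefunction $\chi$. The two wavefunctions have squared overlap at least $1-e^{-2m}$. Hence the law $|\chi(h)|^2dh$ is within total variation distance $e^{-m}$ of the standard Gaussian.

Let $\Phi_t(g,p)$ be the Fourier transform in $h$ of $\chi(h)\psi_t(g+h)$. On the component $|e\rangle$, with $v=v_e$, a query acts by
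$$\Phi(g,p)\mapsto e^{i\langle g,v\rangle}\Phi(g,p-v).$$
It therefore translates both momenta, $q$ and $p$, by $v$. We change the gauge by defining
$$\Psi_t(g,p)=e^{-i\langle g,\,p-\pi(p)\rangle}\,\Phi_t(g,p).\tag{3}$$
The tensor $p-\pi(p)$ is the soft-thresholding estimate of the accumulated translation, and (3) subtracts it from $q$.

Since $\pi(p)=p$ on $B$, the initial state $\Psi_0$ does not depend on $g$. In the new gauge a query acts by
$$\Psi(g,p)\mapsto e^{i\langle g,\delta\rangle}\Psi(g,p-v),\qquad\delta=\pi(p)-\pi(p-v),\qquad|\delta|\le|v| .\tag{4}$$
Each $\Psi_t$ is a finite sum of plane waves in $g$ with bounded, $p$-dependent frequencies. All the derivatives and translations used below are therefore well defined.

**Lemma 2** (the residual momentum). In the state $\Psi_t$, the position $g$ is standard Gaussian. The momentum $q$ has the law of $q_0+\Delta$, where $q_0\sim\mathcal N(0,I/4)$ and, almost surely,
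$$\|\Delta\|_\vee\le2R,\qquad|\Delta|^2\le2RL .$$
The variables $q_0$ and $\Delta$ need not be independent.

*Proof.* The first claim holds because $\|\Psi_t(g,\cdot)\|=1$ for every $g$.

Let $\nu_t$ be the joint law of $(q,p)$ in $\Phi_t$, and let $\Omega=\{(\omega,\omega):\omega\in LK\}$. The unitary $U$ that takes $\Phi_0$ to $\Phi_t$ consists of controlled translations and operations that leave $(q,p)$ unchanged. Its total translation always lies in $\Omega$. Thus $\mathbf 1_AU=\mathbf 1_AU\mathbf 1_{A-\Omega}$, and so $\nu_t(A)\le\nu_0(A-\Omega)$ for closed $A$.

By Fact 3, $\nu_t$ is the law of $(q_0+\omega,p_0+\omega)$ for some random variables with $(q_0,p_0)\sim\nu_0$ and $\omega\in LK$. In particular, $q_0\sim\mathcal N(0,I/4)$ and $p_0\in B$. After the change of gauge, the momentum is
$$q_0+\Delta,\qquad\Delta=\pi(p_0+\omega)-p_0 .$$
Both terms of $\Delta$ lie in $B$, so $\|\Delta\|_\vee\le2R$.

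The projection satisfies $\langle p-\pi(p),\,p_0-\pi(p)\rangle\le0$. At $p=p_0+\omega$, this reads $\langle\omega-\Delta,\Delta\rangle\ge0$. Hence $|\Delta|^2\le\langle\omega,\Delta\rangle\le2RL$. $\square$

Without the change of gauge, the available bound would be $|\omega|^2\le L^2$. Replacing $L^2$ by $2RL$ is what takes us beyond the hybrid argument.

### 6.2 A random mode holds few quanta

Write $a_z=a(\phi_z)$.

**Lemma 3.** Let $\ell\ge1$ be an integer, and suppose that
$$\gamma:=\Big(\frac{L}{m^{k-1/2}}+\frac\ell m\Big)^{1/4}\le1 .\tag{5}$$
For uniform $z$ and every $t$,
$$\mathbb E_z\|a_z^\ell\Psi_t\|^2\le(C\gamma\ell)^\ell .$$

*Proof.* Let $y=(z^1,\dots,z^{k-1})$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define
$$f_i=\hat z^1\otimes\cdots\otimes\hat z^{k-1}\otimes e_i,\qquad a_i=a(f_i),\qquad N_y=\sum_{i=1}^m a_i^\dagger a_i .$$
The $f_i$ are orthonormal, and $a_z=m^{-1/2}\sum_iz_i^ka_i$.

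*Step 1: contracting the residual.* Fix a tensor $\Delta$ satisfying the bounds of Lemma 2. For $0\le r\le k-1$, put
$$X_r=m^{-(k-r)/2}\,|\Delta(\hat z^1,\dots,\hat z^r,\cdot)| .$$
Then $X_0^2\le2RL/m^k\le C\gamma^4$.

For $r\ge1$, condition on $z^1,\dots,z^{r-1}$, and let $A$ be the linear map $u\mapsto\Delta(\hat z^1,\dots,\hat z^{r-1},u,\cdot)$. We have
$$X_r=m^{-(k-r+1)/2}|Az^r|,\qquad X_{r-1}=m^{-(k-r+1)/2}\|A\|_F .$$
For unit $u$, the tensor $Au$ consists of $m^{k-r-1}$ vectors along its last index, each of norm at most $2R$. Hence $\|A\|\le2Rm^{(k-r-1)/2}$. Fact 2 gives
$$\|X_r\|_{L^{2\ell}}\le\|X_{r-1}\|_{L^{2\ell}}+C\sqrt{\ell/m}.$$
Iterating, the vector $\Delta_y=(\langle\Delta,f_i\rangle)_i$ satisfies
$$\|\Delta_y\|_{L^{2\ell}}\le C\gamma^2\sqrt m .\tag{6}$$

*Step 2: counting quanta in $m$ modes.* Choose $y$ uniformly and perform the heterodyne measurement of $f_1,\dots,f_m$ on $\Psi_t$. By Lemma 2 and Fact 4(a), $\operatorname{Re}\alpha\sim\mathcal N(0,I_m/2)$. Also, $\operatorname{Im}\alpha$ has the law of $Y+\Delta_y$, where $Y\sim\mathcal N(0,I_m/2)$ and $\Delta$ is independent of $y$.

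Split $|\alpha|^2-m$ into the contributions of the real and imaginary parts. The triangle inequality needs only their marginal laws. With Fact 2, Hölder's inequality and (6), it gives
$$\big\||\alpha|^2-m\big\|_{L^\ell}\le C\sqrt{m\ell}+2\|Y\|_{L^{2\ell}}\|\Delta_y\|_{L^{2\ell}}+\|\Delta_y\|_{L^{2\ell}}^2\le C\gamma^2m .$$
Let $\theta$ be the outcome of measuring $N_y/m$ for uniform $y$. By (1),
$$\|\theta\|_{L^\ell}\le C\gamma^2 .\tag{7}$$

*Step 3: averaging over the last block.* Fix $y$, and let $\Xi$ be a unit eigenvector of $N_y$ with eigenvalue $N$. On functions of $z^k\in\{\pm1\}^m$, multiplication by $z_i^k$ equals $b_i+b_i^\dagger$. Here $b_i$ removes the $i$th variable from a multilinear monomial that contains it, and annihilates the other monomials. The operator $\sum_ib_i^\dagger b_i$ measures the degree. Thus
$$\sqrt m\,a_z=A_++A_-,\qquad A_+=\sum_ib_i^\dagger a_i,\qquad A_-=\sum_ia_ib_i .$$

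Let $u,u'$ be unit vectors of degree at most $\ell$ with $N_y\le N$. Using $\sum_ia_ia_i^\dagger=N_y+m$, the Cauchy–Schwarz inequality gives
$$|\langle u',A_+u\rangle|=\Big|\sum_i\langle b_iu',a_iu\rangle\Big|\le\sqrt{\ell N},\qquad|\langle u',A_-u\rangle|=\Big|\sum_i\langle a_i^\dagger u',b_iu\rangle\Big|\le\sqrt{\ell(N+m)} .$$

Expand $(A_++A_-)^\ell\,\Xi$ into $2^\ell$ words. The vector $\Xi$ has degree zero, $A_+$ raises the degree by one, and $A_-$ lowers it by one. A nonzero word therefore contains at most $\ell/2$ factors $A_-$. Hence
$$\mathbb E_{z^k}\|a_z^\ell\,\Xi\|^2\le(4\ell)^\ell\Big(\frac Nm\Big(1+\frac Nm\Big)\Big)^{\ell/2}.$$

The operator $a_z^\ell$ maps distinct eigenspaces of $N_y$ to orthogonal subspaces. Summing over these eigenspaces and averaging over $y$,
$$\mathbb E_z\|a_z^\ell\Psi_t\|^2\le(4\ell)^\ell\,\mathbb E\big[\theta^{\ell/2}(1+\theta)^{\ell/2}\big]\le(4\ell)^\ell\big(\|\theta\|_{L^\ell}\|1+\theta\|_{L^\ell}\big)^{\ell/2}.$$
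Now apply (7). $\square$

### 6.3 Bounded independence fools short algorithms

**Theorem 3.** Consider a phase algorithm of length at most $L$, and let $\ell,\gamma$ satisfy (5). Let $z$ be $2k\ell$-wise uniform and $z'$ uniform on $\{\pm1\}^{km}$. Let $G\sim\mathcal N(0,2I)$ be independent of them. For every $\lambda>0$,
$$\big|\mathbb E\operatorname{acc}(G+\lambda\phi_z)-\mathbb E\operatorname{acc}(G+\lambda\phi_{z'})\big|\le4\lambda L\Big(\frac{C\gamma\lambda^2}{\ell}\Big)^{\ell/2}+2e^{-m}.$$

*Proof.* Replacing $G$ by $g+h$, with $h\sim|\chi|^2$, changes each expectation by at most $e^{-m}$. Let $(S_z\Psi)(g,p)=\Psi(g+\lambda\phi_z,p)$. The factor in (3) is a phase, so the final state $\Psi$ satisfies
$$\mathbb E_{g,h}\operatorname{acc}(g+h+\lambda\phi_z)=\|\Pi S_z\Psi\|^2 .\tag{8}$$

We approximate $S_z$ by its Taylor polynomial $\mathcal T(a_z)$, where $\mathcal T(x)=\sum_{j=0}^\ell(\lambda x)^j/j!$. Define the error
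$$\mathcal E_t=(S_z-\mathcal T(a_z))\Psi_t .$$
Then $\mathcal E_0=0$, since $\Psi_0$ does not depend on $g$. The $J$-independent unitaries preserve $\|\mathcal E_t\|$.

Consider a query of length $l$. By (4), it equals $U=e^{i\langle g,\delta\rangle}V$, where $V$ is the controlled translation of $p$. Put $d=\langle\delta,\phi_z\rangle$. This is a real multiplication operator in $(p,e)$. It commutes with $a_z$ and has norm at most $l$. We have
$$S_zU=e^{i\lambda d}US_z,\qquad\mathcal T(a_z)U=e^{i\langle g,\delta\rangle}\mathcal T(a_z+id)V .$$
Since $V$ commutes with $a_z$, it follows that
$$\mathcal E_{t+1}=e^{i\lambda d}U\mathcal E_t+e^{i\langle g,\delta\rangle}\big[e^{i\lambda d}\mathcal T(a_z)-\mathcal T(a_z+id)\big]V\Psi_t .$$
The first term has norm $\|\mathcal E_t\|$, so earlier errors are not amplified.

To evaluate the bracket, differentiate $e^{i\lambda d(1-u)}\mathcal T(a_z+iud)$ in $u$, using $\mathcal T'(x)=\lambda\mathcal T(x)-\lambda(\lambda x)^\ell/\ell!$. The bracket equals
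$$i\lambda d\int_0^1e^{i\lambda d(1-u)}\frac{\lambda^\ell(a_z+iud)^\ell}{\ell!}\,\mathrm du .$$
Consequently,
$$\|\mathcal E_{t+1}\|\le\|\mathcal E_t\|+\frac{l\lambda^{\ell+1}}{\ell!}\sum_{j=0}^\ell\binom\ell jl^{\ell-j}\|a_z^j\Psi_t\| .\tag{9}$$

The state $\Psi_t$ does not depend on $z$. For $j\le\ell$, the quantity $\|a_z^j\Psi_t\|^2$ is therefore a polynomial in $z$ of degree at most $2k\ell$. So Lemma 3 bounds its mean under every $2k\ell$-wise uniform distribution.

Take the $L^2$ norm over $z$ in (9) and sum over the queries. We may split each query into arbitrarily short ones without changing $L$ or the final state. Lemma 3 holds uniformly under this splitting, so the total contribution of the terms with $j<\ell$ tends to zero. Using $\ell!\ge(\ell/e)^\ell$, we obtain
$$\big(\mathbb E_z\|(S_z-\mathcal T(a_z))\Psi\|^2\big)^{1/2}\le\frac{L\lambda^{\ell+1}}{\ell!}(C\gamma\ell)^{\ell/2}\le\lambda L\Big(\frac{C\gamma\lambda^2}{\ell}\Big)^{\ell/2}=:\eta .$$
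The same bound holds for $z'$.

Finally, $\|\Pi\mathcal T(a_z)\Psi\|^2$ is also a polynomial of degree at most $2k\ell$, so it has the same mean under $z$ and $z'$. By (8), the square roots of the two acceptance probabilities differ by at most $2\eta$. The probabilities differ by at most $4\eta$. $\square$

### 6.4 The hard instances

We need a two-body penalty whose ground states have bounded independence and small entropy. Appendix A proves the following lemma.

**Lemma 4** (the penalty). Let $1\le\ell\le m$ and $w\ge\log_2(3m/\ell)$ be integers, and put $b=32k\ell w$. There is a quadratic polynomial $V\ge0$ in at most $b+3kmw$ bits, of which $km$ are designated as data bits, with the following properties.

(a) The data bits of a uniformly random zero of $V$ are $2k\ell$-wise uniform.

(b) $\sum_xe^{-wV(x)}\le2^b\exp(6kmw\,e^{-w})$.

(c) $V\le18kmw$, and its non-identity Pauli coefficients are bounded by an absolute constant.

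**Lemma 5** (two ensembles). There are constants $c_0,C_0>0$ for which the following holds. Let $C_0\log^2n\le s\le c_0n$ and $\epsilon>0$. Put
$$w=\lceil\log_2(48n/s)\rceil,\qquad\beta_0=s/\epsilon,$$
and suppose that $\beta_0\ge C_0w$. Then there are random diagonal $k$-body Hamiltonians $H_{\rm null}$ and $H_{\rm pl}$, on the same set of at most $n$ qubits and with the same fixed trace, such that (i)–(iii) hold with probability $1-o(1)$.

(i) Both traceless parts belong to $\mathcal H_{n,k}$, after idle qubits are added.

(ii) $F_\beta(H_{\rm null})\ge-4\epsilon$ for all $\beta\in[\beta_0,\infty]$.

(iii) $F_\beta(H_{\rm pl})\le-11\epsilon$ for all $\beta\le\infty$. The Gibbs state of $H_{\rm pl}$ at $2\beta_0$ has weight at most $e^{-s}$ on energies above $-5\epsilon$.

Moreover, the acceptance probabilities of any protocol on the two ensembles differ by at most $1/20$ if
$$T\le T_0:=\frac{c\,n^{k-1/2}\sqrt s}{\epsilon\,w^{k+4}} .\tag{10}$$

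*Proof.* Set
$$m=\Big\lfloor\frac n{4kw}\Big\rfloor,\qquad\ell=\Big\lfloor\frac s{32kw}\Big\rfloor,\qquad\sigma=\frac\epsilon{\sqrt s},\qquad\lambda=12\sqrt s .$$
Then $4n/s\le m/\ell\le16n/s$, so Lemma 4 applies. It uses at most $s+3n/4\le n$ bits.

Let $H_0=(w/\beta_0)V$. Write $\phi_x$ for the tensor formed from the data bits of $x$, and put
$$H_J(x)=H_0(x)-\sigma\langle J,\phi_x\rangle .$$
The second term is a sum of monomials of degree exactly $k$, so it is traceless. Let $G\sim\mathcal N(0,2I)$, and let $z$ be the data string of an independent uniform zero of $V$. Define
$$H_{\rm null}=H_G,\qquad H_{\rm pl}=H_{G+\lambda\phi_z}.$$

*Normalization.* By Lemma 4(c), $H_0$ has norm at most $5n/C_0$, and its non-identity coefficients are $\mathcal O(1/C_0)$. Gaussian union bounds show that, with probability $1-o(1)$, both choices of $J$ satisfy $\max_x|\langle J,\phi_x\rangle|\le C\sqrt n$ and have entries at most $C\sqrt{\log n}$. Since $\sigma=\sqrt s/\beta_0$, the random term has norm at most $Cn/\beta_0$. Its coefficients are at most $C\sigma m^{-k/2}\sqrt{\log n}=o(1)$. This proves (i) for large $C_0$.

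*The null ensemble.* By Lemma 4(b), $Z_{\beta_0}(H_0)\le2^s\exp(2n2^{-w})\le e^{2s}$. Each $\langle G,\phi_x\rangle$ has variance $2$, and $\beta_0\sigma=\sqrt s$. Hence $\mathbb EZ_{\beta_0}(H_{\rm null})\le e^{3s}$. With probability at least $1-e^{-s}$,
$$Z_{\beta_0}(H_{\rm null})\le e^{4s}.\tag{11}$$
This gives (ii), because $F_\beta$ increases with $\beta$.

*The planted ensemble.* The chosen zero of $V$ has energy $-12\epsilon-\sigma\langle G,\phi_z\rangle$. With probability at least $1-e^{-s/4}$, this is at most $-11\epsilon$. In that case $F_\beta(H_{\rm pl})\le-11\epsilon$ for all $\beta$, and $Z_{2\beta_0}(H_{\rm pl})\ge e^{22s}$.

Also, $H_{\rm pl}\ge H_{\rm null}-12\epsilon$, so (11) gives $Z_{\beta_0}(H_{\rm pl})\le e^{16s}$. Energies above $-5\epsilon$ therefore contribute at most $e^{5s}e^{16s}$ to $Z_{2\beta_0}(H_{\rm pl})$. This proves (iii).

*Indistinguishability.* The known part of $H_J$, including any constant shift, commutes with the unknown part. In an eigenbasis of $Q$, the evolution $e^{-i\tau H_J\otimes Q}$ is thus a known unitary times a query of length $\sigma\tau$. A protocol obeying (10), with $c$ small, is a phase algorithm of length at most
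$$L=c'm^{k-1/2}/w^4,$$
where $c'$ is as small as we wish.

We have $\gamma^4\le c'/w^4+s/(4n)$ and $\lambda^2/\ell\le Cw$. Also $(s/n)w^4\to0$ as $s/n\to0$. For small $c'$ and $c_0$, it follows that
$$\gamma\le1,\qquad C\gamma\lambda^2/\ell\le e^{-2},\qquad\lambda^2\le m/10,$$
where $C$ is the constant of Theorem 3. For large $C_0$, we also have $\ell\ge(k+1)\ln n$. By Theorem 3, replacing $z$ by a uniform $z'$ changes the acceptance probability by at most $4\lambda Le^{-\ell}+2e^{-m}=o(1)$.

It remains to compare $G+\lambda\phi_{z'}$ with $G$. We use the usual second-moment calculation for spiked tensors, as in [MRZ15]. Let $r_1,\dots,r_k$ be independent averages of $m$ uniform signs. They satisfy $\mathbb Ee^{tr_i}\le e^{t^2/(2m)}$ for all $t$, and $\mathbb Ee^{tr_i^2}\le(1-2t/m)^{-1/2}$ for $0\le t<m/2$. The chi-squared divergence of the two laws thus obeys
$$1+D_{\chi^2}=\mathbb Ee^{\lambda^2r_1\cdots r_k/2}\le\mathbb Ee^{\lambda^4r_2^2/(8m)}\le\Big(1-\frac{\lambda^4}{4m^2}\Big)^{-1/2}\le\Big(1-\frac1{400}\Big)^{-1/2}.$$
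Their total variation distance is at most $\frac12\sqrt{D_{\chi^2}}<0.02$. Together with the previous paragraph, this gives the bound $1/20$. $\square$

### 6.5 Lower bounds on the total evolution time

*Proof of Theorem 2.* Subtracting the trace and adding idle qubits shift energies and free energies by known amounts. We may therefore work with the ensembles of Lemma 5 directly.

First suppose that a protocol estimates $F_\beta$ to error $\epsilon$, for some $\beta\ge\beta_0$. Accept if its output is below $-7\epsilon$. By (i)–(iii), the two acceptance probabilities differ by at least $1/3-o(1)$. Hence $T>T_0$. A learning protocol estimates $E_0$, so it obeys the same bound.

Next suppose that a protocol cools to within $\epsilon$, or prepares the Gibbs state at $2\beta_0$. Measure its output in the computational basis. Use phase estimation to find the energy of the outcome to error less than $\epsilon/2$, with probability $0.99$. This takes time $\mathcal O(1/\epsilon)=o(T_0)$. Accept if the estimate is below $-4.5\epsilon$.

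In the null ensemble, all energies are at least $-4\epsilon$ by (ii), so the acceptance probability is at most $0.01+o(1)$. In the planted ensemble it is at least $0.6$, by (iii). Hence $T\ge T_0/2$.

We now choose the parameters. Let $s_0=C_0\log^2n$.

(a) Take $s=c_0n$, so that $w$ is a constant. Then $\beta_0=c_0n/\epsilon\le n/\epsilon$, and $\beta_0\ge C_0w$ when $\epsilon\le cn$. Equation (10) gives $T_0=\Omega(n^k/\epsilon)$.

(b) An estimate to error $\epsilon$ is also an estimate to error $\epsilon'=\max\{\epsilon,s_0/\beta\}$, and $\epsilon'\le s_0\epsilon$. Apply Lemma 5 with error $\epsilon'$ and $s=\min\{\beta\epsilon',c_0n\}$. Since $\beta\epsilon'\le n$, we have $c_0\beta\le\beta_0\le\beta$. Since $w=\mathcal O(\log n)$, the hypothesis on $\beta$ gives $\beta_0\ge C_0w$. Finally,
$$\sqrt s/\epsilon'=\sqrt{\beta_0/\epsilon'}\ge c\sqrt{\beta/\epsilon}\,/\log n,$$
and (10) gives the claim.

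(c) Take $s=s_0$ and $\epsilon=2s_0/\beta$. Then $2\beta_0=\beta$ and $\sqrt s/\epsilon\ge c\beta/\log n$. Again (10) gives the claim. $\square$

## 7 Discussion

In the ranges covered by Theorem 2, the best way to find an equilibrium property of an unknown $k$-body system is to learn its Hamiltonian and compute the answer. This holds up to constants at low temperature, and up to logarithms in the other regimes.

Several questions remain open.

- **Other regimes.** We have not determined the cost of the free energy when $\beta\epsilon<1$, or at high temperature. The logarithmic gap in parts (b) and (c) also remains.
- **Forward evolution.** The lower bounds apply to the forward-only experiments used in the protocol of [MFPT24]. Our matching upper bounds use backward evolution and unrestricted gates.
- **Unplanted models.** The hard instances contain an engineered penalty and a planted configuration. The results are worst-case bounds, and particular physical families may be much easier.

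## Appendix A: The penalty Hamiltonian

*Proof of Lemma 4.* We use a table-lookup construction of bounded independence, in the style of Siegel [Sie04]. Put $d=2k\ell$. Arrange the $b=16dw$ seed bits in $w$ tables of size $16d$. Each data bit is the XOR of one prescribed entry from each table.

*Choosing the entries.* Choose them independently and uniformly. Consider a set of $j$ data bits, where $1\le j\le d$. Their XOR is a nonzero linear form in the seed if some table entry is used by exactly one of them.

If no entry of a given table is used exactly once, then at least $j/2$ of the $j$ choices repeat an earlier choice. This has probability at most $2^j(j/(16d))^{j/2}=(j/(4d))^{j/2}$. Since $w\ge2$, the probability that some set fails in every table is at most
$$\sum_{j=1}^d\Big[\frac{ekm}j\Big(\frac j{4d}\Big)^{w/2}\Big]^j\le\sum_{j\ge1}\Big[\frac{ekm}d\,2^{-w}\Big]^j\le\sum_{j\ge1}(e/6)^j<1 .$$
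Fix a choice for which no set fails. For a uniform seed, every nonempty parity of at most $d$ data bits is then unbiased. Hence the data bits are $d$-wise uniform.

*Encoding the circuit.* Make one copy of a seed bit for each of its uses, arranging the copies of each bit in a chain. This takes $kmw$ copy gates. Compute each data bit with $w-1$ half adders, each of which outputs a sum bit and an unused carry bit. The circuit has at most $2kmw$ gates and $b+3kmw$ bits. Each bit belongs to at most three gates.

Give a copy gate $u\mapsto u'$ the penalty $(u-u')^2$. Give a half adder $(u,u')\mapsto(v,v')$ the penalty $(u+u'-v-2v')^2$. Let $V$ be the sum of these penalties.

For fixed inputs, each penalty vanishes on exactly one assignment of the outputs. It lies between $1$ and $9$ on the other assignments, of which there are at most three. The zeros of $V$ therefore correspond one-to-one to the seeds, which proves (a). Summing over the outputs of the gates in reverse order gives
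$$\sum_xe^{-wV(x)}\le2^b(1+3e^{-w})^{2kmw},$$
which proves (b). Part (c) follows from the gate count and the bounded number of gates per bit. $\square$
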